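\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithmic,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathsf U}
\newcommand{\Nm}{\operatorname{Nm}}
\newcommand{\p}{\mathfrak p}
\newcommand{\q}{\mathfrak q}

\title{Matrix Completion with Heavily Noisy Rows:\\ Hardness from LPN and Module-LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank tests can complete a low-rank matrix when a few of its rows receive non-degenerate noise. We study the case where almost all rows are noisy. Take a random matrix over a finite field with $n$ columns, polynomially many rows and rank $\beta n$, and add uniform noise to all but an $n^{-\epsilon}$ fraction of the rows. The clean rows remain identifiable. We prove that, for all constants $\beta\in(0,1)$ and $\epsilon>0$, the result is nevertheless computationally indistinguishable from a uniform matrix, assuming the hardness of low-noise LPN and of Module-LWE. Neither passive nor adaptive sampling helps. Over $\F_2$ this derives the Learning Subspace with Noise assumption of Dodis, Kalai and Lovett (2009) from established assumptions. Over the reals it rules out all polynomial-time algorithms built from arithmetic and rank tests, even for Gaussian noise.
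\end{abstract}

\section{Introduction}

In noisy matrix completion we observe entries of
\[
N=M+\Delta,
\]
where $M$ is an $n_1\times n_2$ matrix of rank $r$. In the model considered here, $\Delta$ is zero outside an unknown set $\Gamma$ of rows and is drawn from a non-degenerate distribution on those rows. The task is to identify $\Gamma$ and recover the other rows. We write $n=n_2$, and $\alpha$ for the fraction of clean rows.

Sparse noise of this kind has been studied under both adaptive and passive sampling. Balcan and Zhang \cite{BZ} gave an adaptive algorithm for noisy columns. Jafarov \cite{J} gave one for noisy rows, which recognizes a noisy row because deleting it lowers the rank. This test needs $|\Gamma|+r\le n$. With passive sampling, convex programming tolerates a small fraction of corrupted columns \cite{CXCS}. Jafarov asked how to handle heavy non-degenerate noise in the passive setting.

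If all entries are available, rank tests go further. Hardt and Moitra \cite{HM} apply them to random subsets of rows and reach $\alpha>r/n$. Bhaskara, Chen, Perreault and Vijayaraghavan \cite{BCPV} apply them to tensor powers of the rows. For $r=\beta n$ this handles every constant $\alpha$ in polynomial time, with an exponent that grows like $\log(1/\alpha)$. Is such growth necessary? The hardness result of \cite{HM} does not decide this, because it uses adversarial rows. Lower bounds against low-degree polynomials would be weak evidence, because rank tests are known to beat them \cite{JV}.

The same question arose independently in cryptography. Dodis, Kalai and Lovett \cite{DKL} assumed that over $\F_2$, for $r=\beta n$ and a suitable inverse-polynomial $\alpha$, a random instance is pseudorandom. They called this the Learning Subspace with Noise (LSN) assumption and used it to build encryption that tolerates leakage of the key. A stronger version underlies recent protocols for private information retrieval \cite{CIMR}. When $r=n-1$, LSN is essentially Learning Parity with Noise (LPN). For constant $r/n$, we know of no earlier derivation of LSN from other assumptions.

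In this paper we give such a derivation. Suppose that Module-LWE has its conjectured hardness, and that LPN in dimension $k$ is hard at noise rate $(\log k)^\theta/k$ for some $\theta\in(1,2)$. Theorem~\ref{main} shows that a random instance with any polynomial number of rows is pseudorandom whenever
\[
r=\lfloor\beta n\rfloor,\qquad \alpha\le 2^{-(\log n)^c},\qquad \theta/2<c<1 .
\]
This range includes $\alpha=n^{-\epsilon}$ for every $\epsilon>0$, and the proof works over every finite field. In this range the question of \cite{J} therefore has a negative answer over finite fields, for every sampling scheme (Corollary~\ref{cor1}). Over the reals it has a negative answer for all methods based on arithmetic and exact rank tests (Corollary~\ref{cor2}).

The results are conditional, and the LPN noise rate is slightly below the more familiar $(\log k)^2/k$. We do not reach every $\alpha=o(1)$. We also prove nothing against real algorithms that compare magnitudes.

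Several ideas in the proof come from earlier work. Hardt and Moitra \cite{HM} turn a small set containing many edges into a subspace containing many points. Applebaum, Barak and Wigderson \cite{ABW} combine a hidden non-expanding set with a second hardness assumption. Lemma~\ref{split} builds on modulus switching \cite{BLPRS,LS}, here with an ideal as the modulus (compare \cite{BBPS}). Lemma~\ref{label} uses the idea of breaking a dense sample into table lookups, from \cite{BBTV}.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $L=\log_2 n$, and take $n$ sufficiently large. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$. Two distributions are \emph{indistinguishable}, written $X\approx Y$, if circuits of size $\mathrm{poly}(n)$ have negligible advantage in telling them apart. The finite field $\F$ may depend on $n$, with $\log|\F|\le\mathrm{poly}(n)$. The symbol $\U$ denotes a uniform vector of $\F^n$. We write $B_{:j}$ for column $j$ of a matrix $B$, and $B_{:T}$ for the columns in a set $T$.

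Uniform noise is the finite-field form of non-degenerate noise. Indeed, $s$ uniform rows are linearly independent modulo a fixed $k$-dimensional subspace, except with probability $|\F|^{s+k-n}$. The \emph{sparsity number} $\psi(U)$ of a subspace $U$ is the smallest support size of a nonzero vector in $U$ \cite{RP}. The identifiability condition in \cite{J} is that the column space of the clean rows has $\psi>1$.

\paragraph{Module-LWE.}
Let $t$ be a power of two, $R=\mathbb Z[X]/(X^t+1)$, $\kappa\ge t$ and $D=t\kappa$. Fix a modulus $q$ and a noise rate $\xi\in[D/q,1/2]$. The secret $s\in R^\kappa$ has independent discrete Gaussian coefficients of width $D$. A sample is
\[
(\mathbf a,\ b=\langle\mathbf a,s\rangle+e)\in(R/qR)^{\kappa+1},
\]
where $\mathbf a$ is uniform and $e$ has independent discrete Gaussian coefficients of width $\xi q$. We truncate each Gaussian at $D$ times its width, which is a negligible change in our applications. The case $t=1$ is plain LWE \cite{Regev}.

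\begin{assumption}\label{lwe}
Let $\Theta=D/\log(1/\xi)$. For every $\varepsilon>0$ and all sufficiently large $\Theta$, no circuit of size $2^{\Theta^{1-\varepsilon}}$ distinguishes such samples from uniform ones with advantage $2^{-\Theta^{1-\varepsilon}}$.
\end{assumption}

This is the hardness predicted by lattice reduction, with slack in the exponent. Worst-case foundations, and reductions between different moduli, are given in \cite{Regev,BLPRS,LS}. We use only the consequence that the samples are indistinguishable from uniform when $\Theta\ge L^{1+\Omega(1)}$.

\paragraph{LPN.}
A sample in dimension $k$ is $(\mathbf a,\langle\mathbf a,s\rangle+e)$. Here the secret $s$ and the fresh vector $\mathbf a$ are uniform in $\F^k$. The error $e$ is uniform in $\F$ with probability $\eta$ and is zero otherwise.

\begin{assumption}\label{lpn}
There is a constant $\theta\in(1,2)$ such that, for dimensions $k$ proportional to $n$ and $\eta=(\log k)^\theta/k$, polynomially many LPN samples over $\F$ are indistinguishable from uniform.
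\end{assumption}

Known attacks in this regime take quasi-polynomial time. Polylogarithmic noise rates of this kind are used in \cite{BLVW,AMR}, and LPN over large fields in \cite{IPS}. The assumption extends to larger $\eta$ by adding noise.

\section{Main Results}

Fix $\beta\in(0,1)$ and $r=\lfloor\beta n\rfloor$. The distribution $\mathcal N_\F(n_1,n,r,\alpha)$ of $N=M+\Delta$ is defined as follows. Choose a uniformly random $r$-dimensional subspace $V\subset\F^n$, and draw the rows of $M$ independently and uniformly from $V$. Put each row index in $\Gamma$ independently with probability $1-\alpha$, and let
\[
\Delta_{ij}=\begin{cases}\text{an independent uniform element of }\F & \text{if } i\in\Gamma,\\ 0&\text{if } i\notin\Gamma.\end{cases}
\]

If $n_1=\mathrm{poly}(n)$ and $\alpha n_1\ge n^3$, there is no statistical obstacle to recovery. A subspace of dimension at most $r$ other than $V$ contains a random row with probability at most $\alpha/2+2^{r-n}$. Apply a Chernoff bound and a union bound over subspaces spanned by at most $r$ rows. With high probability, $V$ is the only subspace of dimension at most $r$ containing $2\alpha n_1/3$ rows. In particular, the column space of the clean rows has $\psi\ge\alpha n_1/4$.

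We will build a generator of rows whose output is indistinguishable both from uniform rows and from a model of this kind. Its rows are based on sparse combinations of the columns of a random $n\times2n$ matrix $B$. Module-LWE samples select the columns in an all-or-nothing way. Either all selected columns lie in a small hidden set $T$, and the row is clean, or many of them are uniformly random columns. In the second case LPN makes the row look uniform.

The harder task is to make clean rows look uniform in their subspace. LPN gives this if the columns of $T$ are selected independently. Our columns come in \emph{parts}, however, and one Module-LWE sample supplies at most one column per part. Independent selection occasionally needs many columns from one part, and using that many samples would make clean rows negligibly rare. We therefore hide the columns supplied by Module-LWE among dummy columns, in such a way that a bounded count looks like a Poisson count.

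\paragraph{Parameters.}
Fix $c\in(\theta/2,1)$ and put $\delta=(2c-\theta)/100$ and $r_0=\lfloor r/2\rfloor$. Set
\[
\tau=\lceil L^{\delta}\rceil,\quad J=\tau^2,\quad Q=2^{\lceil L^{2\delta}\rceil},\quad
w=\lceil L^{\theta+3\delta}\rceil,\quad v=\lceil L^{\theta+\delta/2}\rceil .
\]
We use Assumption~\ref{lwe} for two instances.

The \emph{plain instance} has a prime modulus $q_0\in[L^6,2L^6]$, dimension $\lambda=d\tau$ with $d=\lfloor L/(4\log q_0)\rfloor$, and error width $\lambda$. Its errors have absolute value at most $\lambda^2\le L^4$, and it has $\Theta=\Omega(L^{1+\delta}/\log^2L)$. Let $K$ be the field with $q_0^d$ elements, so that $n^{1/5}\le|K|\le n^{1/4}$. We identify $\F_{q_0}^\lambda$ with $K^\tau$ as $\F_{q_0}$-vector spaces. Put
\[
h=\lceil3\tau\ln L\rceil,\qquad P=wq_0^h,\qquad\text{so that}\quad \log P=O(L^\delta\log^2L)=o(\log Q).
\]

The \emph{module instance} has $\kappa=\lceil L^{1-3\delta}\rceil$, and $t$ is the power of two in $[L^{c-3\delta},2L^{c-3\delta})$. From now on $R$ and $D=t\kappa$ refer to this instance. Since $t\le(\log Q)^{O(1)}$, the Siegel--Walfisz theorem gives $(1+o(1))Q/(t\ln Q)$ primes in $[Q,2Q]$ congruent to $1$ modulo $2t$. Choose distinct ones $p_1,\dots,p_P$. They split completely in $R$, so we can fix prime ideals $\p_i$ with $R/\p_i=\F_{p_i}$. Take $q=\prod_i p_i$ and $\xi=(2Q)^{-2w/t}$. Then $D\ge L^{1+c-6\delta}$ and $\log(1/\xi)=O(L^{\theta-c+8\delta})$, so $\Theta=\Omega(L^{1+86\delta})$. The secret defines hyperplanes
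\[
H_i=\{(y',y_0)\in\F_{p_i}^{\kappa}\times\F_{p_i}:\ y_0=\langle y',s\bmod\p_i\rangle\}.
\]
Put $\alpha_0=D^{-7t}$ and $\alpha_1=\alpha_0^J$. Then $\log(1/\alpha_1)=O(L^{c-\delta}\log L)$, so $\alpha_1\ge2^{-L^c}$.

An \emph{atom} of part $i\in[P]$ is a tuple $(i,\omega,a,\ell,y,u)$. It has a \emph{colour} $\omega\in K$, an element $a\in K$, a \emph{label} $\ell\in\F_{q_0}^h$, a vector $y\in\F_{p_i}^{\kappa+1}$ and a filler $u\in[C_i]$. The filler only adjusts sizes. Since $P|K|^2q_0^hp_i^\kappa\le n^{1/2+o(1)}$, we can choose the integers $C_i$ so that
\begin{equation}\label{size}
m_i:=|K|^2q_0^hp_i^\kappa C_i\in\Big[\frac{r_0}{2P},\frac{r_0}{P}\Big].
\end{equation}

\paragraph{The generator.}
Choose, once for all rows, uniform matrices $A\in\F^{n\times r_0}$ and $B\in\F^{n\times2n}$, and a uniformly random function $f$ from atoms to $[2n]$. Each row is then produced independently as follows. The subroutines \textsc{Split} and \textsc{Label} are described below.

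\medskip
\begin{algorithmic}[1]
\STATE In each part $i$, create a Poisson$(1)$ number of points. Give each point independent uniform $\omega,a,u$. Run \textsc{Label} separately in each part to choose the labels $\ell$.
\STATE Call a point \emph{live} if $\ell=0$, and \emph{lonely} if it is live and is the only point in its part. Give each non-live point $y=(y',0)$ with $y'$ uniform.
\STATE Abort, returning $\U$, if a part has more than $J$ live points, or more than $2w$ parts have a live point, or there are fewer than $w/4$ lonely points.
\STATE List the live points, with lonely points first and points of the same part consecutive. Deal them cyclically into $J$ \emph{hands}.
\STATE For each hand, run \textsc{Split} on its set of parts and a fresh sample of the module instance. This gives the vectors $y$ of its points.
\STATE Return $Ax+\sum_{z}\gamma_zB_{:f(z)}$. The sum is over all points $z$, viewed as atoms, and $x\in\F^{r_0}$ and $\gamma_z\in\F$ are fresh and uniform.
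\end{algorithmic}
\medskip

If there is no abort, each hand contains at most one point of any part and at most $2w$ points in all. It contains at least $\lfloor w/(4J)\rfloor\ge4v+L$ lonely points.

The first observation provides the all-or-nothing selection. Its source is that a short nonzero algebraic integer has few large prime divisors.

\begin{lemma}\label{split}
There is a $\mathrm{poly}(n)$-time procedure \textsc{Split} that takes a set $S\subset[P]$ with $L<|S|\le2w$ and one sample, and returns $(y_i)_{i\in S}$ with the following properties.
\begin{enumerate}
\item[(a)] If the sample is uniform, the $y_i$ are independent and uniform.
\item[(b)] Suppose it is a Module-LWE sample with any fixed secret. Then there is a random set $Z\subset S$ such that $Z=S$ with probability exactly $\alpha_0$, and $|Z|\le L$ otherwise. Given $Z$, the $y_i$ are independent. They are uniform on $H_i$ for $i\in Z$, and uniform on the complement of $H_i$ for $i\notin Z$.
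\end{enumerate}
\end{lemma}

\begin{proof}
Identify $R\otimes\mathbb R$ with $\mathbb R^t$ through coefficients, so that $\|xx'\|\le\sqrt t\,\|x\|\|x'\|$. Let
\[
\q=\prod_{i\in S}\p_i,\qquad \Lambda=\q^{-1},\qquad \rho=(\Nm\q)^{-1/t}\ge\xi .
\]
Then $R\subset\Lambda\subset q^{-1}R$, and $\Lambda$ has covolume $\rho^t$. The mean square of the absolute values of the complex embeddings of $x$ is $\|x\|^2$. By the AM--GM inequality, every nonzero $x\in\Lambda$ therefore satisfies
\begin{equation}\label{norm}
1\le\Nm(x\q)\le(\|x\|/\rho)^t .
\end{equation}
Minkowski's theorem gives a nonzero $x_0\in\Lambda$ with $\|x_0\|\le\sqrt t\rho$. The vectors $x_0,Xx_0,\dots,X^{t-1}x_0$ are independent and have equal norms. Hence every point of $\mathbb R^t$ is within $t^2\rho$ of $\Lambda$.

Let $\mathcal G$ consist of the $D^{7t}$ shortest vectors of $\Lambda$, including zero. By \eqref{norm} and volume packing, at most $(2D^6+1)^t\le D^{7t}$ lattice vectors have norm at most $D^6\rho$. So $\mathcal G$ contains all of them. The combinations of the $X^kx_0$ with integer coefficients in $[0,D^7)$ show that every element of $\mathcal G$ has norm at most $D^9\rho$.

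Let $\lfloor\cdot\rceil$ denote rounding to the nearest point of $\Lambda$, with a translation-invariant rule for ties. Given a sample $(a_1,\dots,a_\kappa,b)$, draw $g$ uniformly from $\mathcal G$ and compute, in $\Lambda/R$,
\[
z_k=\lfloor a_k/q\rceil\quad(1\le k\le\kappa),\qquad z_0=\lfloor b/q\rceil-g .
\]
By the Chinese remainder theorem, $\Lambda/R\cong\bigoplus_{i\in S}\Lambda/\p_i\Lambda$, and each summand is isomorphic to $R/\p_i$ as an $R$-module. Return as $y_i$ the $i$-th component of $(z_1,\dots,z_\kappa,z_0)$, multiplied by an independent uniform nonzero scalar.

Closest vectors in dimension $t$ can be found in time $t^{O(t)}$ times a polynomial in the input length \cite{Kannan}. We can list $\mathcal G$ by rounding the $D^{O(t)}$ points of a grid of mesh about $\rho/(2t)$ in the ball of radius $2D^9\rho$. Since $t\log D=o(L)$, the running time is polynomial.

Write $a_k/q=z_k+\zeta_k$, where $\zeta_k$ is the rounding error. Translation by $\Lambda/R$ preserves the distribution of $a_k/q$ and fixes $\zeta_k$. Thus $z_k$ is uniform and independent of $\zeta_k$. The same applies to a uniform $b$, which proves (a).

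For (b), translation invariance gives
\[
z_0=\sum_{k=1}^\kappa z_ks_k+\nu,\qquad \nu=\Big\lfloor e/q+\sum_{k=1}^\kappa\zeta_ks_k\Big\rceil-g\in\Lambda ,
\]
and $\nu$ is independent of $z_1,\dots,z_\kappa$. The rounded term has norm at most
\[
\sqrt tD\xi+\kappa t^3D^2\rho+t^2\rho\le D^6\rho ,
\]
so it lies in $\mathcal G$. Therefore $\nu=0$ with probability exactly $1/|\mathcal G|=\alpha_0$.

Let $Z=\{i\in S:\nu\in\p_i\Lambda\}$. If $\nu=0$, then $Z=S$. Otherwise every $\p_i$ with $i\in Z$ divides the integral ideal $\nu\q$, whose norm is at most $D^{10t}$ by \eqref{norm}. Hence $|Z|\le10t\log D/\log Q\le L$. Given $\nu$, the components before scaling are independent and uniform on translates of the $H_i$. The translate equals $H_i$ exactly when $i\in Z$. Random scaling turns the uniform distribution on any other translate into the uniform distribution on the complement of $H_i$.
\end{proof}

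The second observation is that the number of live points in a part can be capped undetectably. \textsc{Label} chooses the $h$ coordinates of the labels in $h$ rounds. In round $k$, a point is \emph{active} if its first $k-1$ label coordinates are zero. By a fixed rule that looks only at colours, form disjoint groups of $\tau$ active points with distinct colours, until no further group can be formed. For each group, draw an error $e$ of the plain instance. Choose the $k$-th label coordinates in the group uniformly, subject to their sum being $e+\lfloor q_0/2\rfloor$. All other points receive independent uniform $k$-th coordinates.

For independent secrets $s^{(1)},\dots,s^{(h)}$ of the plain instance, define $\pi:K^2\to\F_{q_0}^h$ by
\[
\pi(\omega,a)_k=\big\langle s^{(k)},\ a\,(1,\omega,\dots,\omega^{\tau-1})\big\rangle ,
\]
where the inner product is taken in $\F_{q_0}^\lambda$.

\begin{lemma}\label{label}
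(a) The generator aborts with negligible probability.

(b) Take polynomially many independent runs of step 1, and one hidden $\pi$. The triples $(\omega,a,\ell+\pi(\omega,a))$ of all points are jointly indistinguishable from independent uniform triples, even given the number of points in each part of each run.
\end{lemma}

\begin{proof}
(a) Except with negligible probability, a part has at most $L^2$ points. Given this, some colour occurs more than $\tau$ times with probability at most $L^{2(\tau+1)}|K|^{-\tau}$, which is negligible. Exclude these events. In each round the ungrouped active points have fewer than $\tau$ colours, so there are at most $J$ of them. Since $e+\lfloor q_0/2\rfloor\ne0$ modulo $q_0$, at least one point of every group becomes inactive. If $I_k$ points are active after round $k$, then
\[
I_k-J\le(1-1/\tau)(I_{k-1}-J).
\]
Hence $I_h-J\le L^2\exp(-h/\tau)<1$, and the part has at most $J$ live points.

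Each label coordinate is marginally uniform given the colours and the earlier rounds. So a part contains a live point with probability at most $q_0^{-h}$, and a lonely point with probability exactly $\exp(-1)q_0^{-h}$. The parts are independent and $Pq_0^{-h}=w$. By Chernoff bounds, the other two reasons to abort have probability $\exp(-\Omega(w))$, which is negligible.

(b) In hybrid $k$, run the first $k$ rounds as described and make all later label coordinates uniform. Hybrid $0$ gives uniform triples, and hybrid $h$ is the real distribution.

To compare hybrids $k-1$ and $k$, sample the colours, the secrets $s^{(1)},\dots,s^{(k-1)}$, and the first $k-1$ rounds. None of this involves the elements $a$, and it determines the groups of round $k$. For a group with colours $\omega_1,\dots,\omega_\tau$, take a challenge sample $(\mathbf a,b)$ and solve the Vandermonde system
\[
\mathbf a=\sum_{j=1}^\tau a_j(1,\omega_j,\dots,\omega_j^{\tau-1})
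\]
over $K$. The $a_j$ are independent and uniform, and we assign them to the points of the group. Choose the $k$-th coordinates of the padded labels $\ell+\pi(\omega,a)$ in the group uniformly, subject to their sum being $b+\lfloor q_0/2\rfloor$. Give all other points a uniform $a$ and a uniform $k$-th padded coordinate. Compute the earlier padded coordinates from the known secrets, and make the later ones uniform.

If $b=\langle s^{(k)},\mathbf a\rangle+e$, the $k$-th pads of the group sum to $\langle s^{(k)},\mathbf a\rangle$, and we have produced hybrid $k$. If $b$ is uniform, we have produced hybrid $k-1$. Assumption~\ref{lwe} finishes the proof.
\end{proof}

The third observation is that $v$ random columns of $B$ suffice to hide a row. Let $E_k\in\F^{2n}$ be a sum of $k$ independent terms, each a uniform scalar times a uniformly random standard basis vector.

\begin{lemma}\label{sparse}
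$(B,BE_v)\approx(B,\U)$.
\end{lemma}

\begin{proof}
Let $\eta=L^\theta/n$, and let $k^*$ be Poisson with mean $-2n\ln(1-\eta)\le3L^\theta$. Then $E_{k^*}$ is exactly the error vector of $2n$ LPN samples in dimension $n$. Multiply these samples by a random parity-check matrix of their coefficient matrix. That parity-check matrix is exponentially close to uniform, so Assumption~\ref{lpn} gives $(B,BE_{k^*})\approx(B,\U)$. It remains to pass from $k^*$ to the fixed number $v$.

Suppose a circuit $\mathcal A$ accepts $(B,BE_v)$ more often than $(B,\U)$ by $\varepsilon=1/\mathrm{poly}(n)$. Define
\[
G_k(B,x)=\E\,\mathcal A(B,x+BE_k)-\E\,\mathcal A(B,\U),
\]
with $B$ and $x$ fixed in the expectations. Consider the test that estimates $G_k(B,x)$ within $\varepsilon/10$ for all $v/2\le k\le v$, and accepts if some estimate is at least $\varepsilon/3$.

With probability $1-o(1)$ we have $k^*\le v/2$. For each such value of $k^*$, the variable $G_{v-k^*}(B,BE_{k^*})$ has mean at least $\varepsilon$ and is at most $1$. So it is at least $\varepsilon/2$ with probability at least $\varepsilon/2$. The test therefore accepts $(B,BE_{k^*})$ with probability at least $\varepsilon/3$.

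On the other hand, except with probability $|\F|^n2^{0.17n}|\F|^{-1.98n}$, no nonzero $z\in\F^n$ is orthogonal to $99\%$ of the columns of $B$. The Fourier coefficient of the distribution of $BE_1$ at $z$ is the fraction of columns orthogonal to $z$. For such $B$, Parseval's identity gives $\E\,G_k(B,\U)^2\le0.99^{2k}\le0.99^v$. This is negligible, so the test accepts $(B,\U)$ with negligible probability, a contradiction.
\end{proof}

\begin{theorem}\label{main}
Suppose Assumption~\ref{lwe} holds, and Assumption~\ref{lpn} holds over $\F$ with exponent $\theta$. Let $\beta\in(0,1)$ and $c\in(\theta/2,1)$ be constants. For $r=\lfloor\beta n\rfloor$, every $\alpha\le2^{-(\log n)^c}$ and every $n_1=\mathrm{poly}(n)$, the distribution $\mathcal N_\F(n_1,n,r,\alpha)$ is indistinguishable from a uniform $n_1\times n$ matrix. In particular, for $\F=\F_2$ the LSN assumption holds.
\end{theorem}

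\begin{proof}
We first show that the following distributions are indistinguishable for any polynomial number of rows.
\begin{itemize}
\item[$\mathcal H_0$:] Independent uniform rows.
\item[$\mathcal H_1$:] The generator, run on uniform samples.
\item[$\mathcal H_2$:] The generator, run on Module-LWE samples with one secret $s$.
\item[$\mathcal H_3$:] Each row is uniform with probability $1-\alpha_1$. Otherwise it is \emph{clean}: it is built by steps 1, 2 and 6, where each live point of part $i$ gets an independent uniform $y\in H_i$.
\item[$\mathcal H_4$:] As $\mathcal H_3$, but clean rows are independent and uniform in a common random subspace $V'$ of dimension at most $r$, specified below.
\end{itemize}
By Lemma~\ref{label}(a) we may ignore aborts. Assumption~\ref{lwe} gives $\mathcal H_1\approx\mathcal H_2$ at once.

\emph{Noisy rows: $\mathcal H_0\approx\mathcal H_1$ and $\mathcal H_2\approx\mathcal H_3$.}
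In each part $i$, consider two sets of atoms: those with $\ell=0$, and those with $\ell=0$ and $y\notin H_i$. By \eqref{size}, each of these $2P$ sets has size at least
\[
\frac{(p_i-1)m_i}{q_0^h}\ge\frac{(Q-1)r_0}{2Pq_0^h}\ge nL^2 .
\]
By a Chernoff bound, except with probability $4nP\exp(-L^2/16)$, the function $f$ sends at least a $1/(4n)$ fraction of each set to every index in $[2n]$. The image of a uniform atom from any of these sets is then an equal mixture of the uniform distribution on $[2n]$ and some other distribution.

Consider any row of $\mathcal H_1$, or a row of $\mathcal H_2$ in which some hand has $Z\ne S$. Condition on the numbers of points, on all labels, on the atoms of all non-lonely points, and, in $\mathcal H_2$, on the sets $Z$. A lonely point is never grouped by \textsc{Label}, so its $\omega,a,u$ are still uniform and independent. By Lemma~\ref{split}, at least $4v$ lonely points have independent atoms, each uniform on one of the sets above. Except with probability $\exp(-v/2)$, at least $v$ of their images come from the uniform half of the mixture. The row is then $BE_v+x'$, where $E_v$ is independent of $x'$, of $A,B,f,s$, and of the other rows.

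Given $B$, a reduction can sample $A,f,s,x'$ and all other rows by itself. So Lemma~\ref{sparse} lets us replace these rows by uniform ones, one at a time. This gives $\mathcal H_0\approx\mathcal H_1$. In $\mathcal H_2$, the remaining rows are those in which all $J$ hands have $Z=S$. This event has probability exactly $\alpha_1$ for every outcome of steps 1--4, so conditioning on it does not bias those steps. On this event, the vectors $y$ of live points are independent and uniform in their hyperplanes. Hence $\mathcal H_2\approx\mathcal H_3$.

\emph{Clean rows: $\mathcal H_3\approx\mathcal H_4$.}
In a clean row the last coordinate of $y=(y',y_0)$ is determined: it is $\langle y',s\bmod\p_i\rangle$ if $\ell=0$, and $0$ otherwise. Draw an independent $\pi$ as in Lemma~\ref{label}. The atoms of part $i$ that can occur in clean rows are in bijection with the $m_i$ \emph{names}
\[
(i,\ \omega,\ a,\ \ell+\pi(\omega,a),\ y',\ u).
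\]
Since $f$ is uniform and independent of $s$ and $\pi$, it induces a uniform function on names, again independent of $s$ and $\pi$. Thus $\mathcal H_3$ can be sampled efficiently from the padded triples, without knowing $s$ or $\pi$.

By Lemma~\ref{label}(b), we may replace the padded triples by uniform ones. In each clean row, the names then occur independent Poisson numbers of times, with means $1/m_i\ge P/r_0$. Let $T\subset[2n]$ be the image of all names. Then $|T|\le r_0$ by \eqref{size}. Given the function on names, a clean row is $Ax+B_{:T}\,e$, where $e\in\F^T$ has independent coordinates. Each coordinate is uniform with a known probability that is at least
\[
1-\exp(-P/r_0)\ge(\log r_0)^\theta/r_0 ,
\]
and is zero otherwise.

Let $W\in\F^{T\times r_0}$ be uniform. Replacing $A$ by $A+B_{:T}W$ does not change the distribution, and turns the clean rows into
\[
Ax+B_{:T}(Wx+e).
\]
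Each coordinate of $Wx+e$, together with $x$, is an LPN sample whose secret is a row of $W$. Apply Assumption~\ref{lpn} to these independent secrets one at a time. This replaces $Wx+e$ by a fresh uniform vector in every clean row. The result is $\mathcal H_4$, with $V'$ the column space of $[A\mid B_{:T}]$. Its dimension is at most $2r_0\le r$.

\emph{Exact rank and clean fraction.}
Suppose a circuit $\mathcal A$ distinguishes $\mathcal N_\F(n_1,n,r,\alpha)$ from uniform with advantage $\varepsilon=1/\mathrm{poly}(n)$. We use it to distinguish $\mathcal H_4$ from $\mathcal H_0$. For each $k\in\{0,\dots,r\}$, take $\lceil n/\varepsilon^2\rceil$ fresh batches of $n_1$ rows. Process each batch with fresh randomness:
\begin{enumerate}
\item Replace each row by a uniform one with probability $1-\alpha/\alpha_1$.
\item Choose $r-k$ uniform vectors, and add an independent uniform combination of them to each row.
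\item Apply one uniformly random invertible linear map to all rows.
\end{enumerate}
Under $\mathcal H_0$ all batches remain independent and uniform. Under $\mathcal H_4$, condition on $V'$ and take $k=\dim V'$. The batches for this $k$ are independent, and each is within $2^{r-n}$ of $\mathcal N_\F(n_1,n,r,\alpha)$ in total variation. Accept if, for some $k$, the empirical acceptance rate of $\mathcal A$ differs by more than $\varepsilon/2$ from its acceptance probability on uniform matrices. By Hoeffding's inequality this has advantage $1-o(1)$, contradicting $\mathcal H_0\approx\mathcal H_4$.
\end{proof}

The distinguisher in Theorem~\ref{main} sees the whole matrix, so the conclusion applies to every sampling scheme.

\begin{corollary}\label{cor1}
In the setting of Theorem~\ref{main}, a polynomial-time algorithm with passive or adaptive access to $N$ has negligible probability of doing either of the following:
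\begin{enumerate}
\item[(a)] listing $n^2$ clean rows;
\item[(b)] returning a matrix that agrees with $N$ on some entire row in which it left at least $L^2$ entries unread.
\end{enumerate}
\end{corollary}

\begin{proof}
A distinguisher holding $N$ can run the algorithm. It can then check whether the listed rows have rank at most $r$, or whether (b) occurred. A uniform matrix has $n^2$ rows of rank at most $r$ with probability at most $n_1^{n^2}2^{(r-n)(n^2-r)}$. Its unread entries are independent of the output, so (b) has probability at most $n_1 2^{-L^2}$. Both bounds are negligible, and Theorem~\ref{main} applies.
\end{proof}

Finally we return to real matrices. Call a randomized algorithm \emph{algebraic} if it handles real numbers only by reading entries, applying $+,-,\times,\div$ to them and to the constants $0,1$, and testing for zero. It may choose the entries adaptively and do arbitrary discrete computation. Gaussian elimination, the rank tests of \cite{J}, and exact rank tests on tensor powers are all algebraic.

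\begin{corollary}\label{cor2}
Suppose Assumption~\ref{lwe} holds, and Assumption~\ref{lpn} holds with exponent $\theta$ for all prime fields with $\log|\F|\le\mathrm{poly}(n)$. Take $r,\alpha,n_1$ as in Theorem~\ref{main}, and $\Gamma$ as before. Let $M=Y_1Y_2$ with $Y_1\in\mathbb R^{n_1\times r}$ and $Y_2\in\mathbb R^{r\times n}$. Let all entries of $Y_1$, of $Y_2$, and of $\Delta$ in the rows $\Gamma$ be independent standard Gaussians. Then no polynomial-time algebraic algorithm distinguishes $M+\Delta$ from a Gaussian matrix with non-negligible advantage, or lists $n^2$ clean rows with non-negligible probability.
\end{corollary}

\begin{proof}
Let $\sigma\ge nn_1$ be a polynomial bound on the running time. Fix $\Gamma$ and the coin tosses, and run the algorithm with indeterminates in place of the Gaussian variables. Keep numerators and denominators separately. Along the resulting path, all of them are integer polynomials of degree $2^{O(\sigma)}$ with coefficients of absolute value at most $2^{2^{O(\sigma)}}$. Gaussian inputs follow this path almost surely.

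A nonzero coefficient has at most $2^{O(\sigma)}$ prime divisors. Choose a random prime $p$ with $C\sigma$ bits, where $C$ is a large constant. Except with probability $2^{-\sigma}$, all the nonzero polynomials on the path remain nonzero modulo $p$. By the Schwartz--Zippel lemma, uniform values in $\F_p$ then follow the same path, except with probability $2^{-\sigma}$. The same argument applies to a matrix of independent entries.

By averaging, we can fix one prime $p$ for which both acceptance probabilities over $\F_p$ are within $2^{-\sigma/2}$ of their real counterparts. Uniform $Y_1,Y_2$ and uniform noise give $\mathcal N_{\F_p}(n_1,n,r,\alpha)$ up to negligible error. The first claim now follows from Theorem~\ref{main}. A list of $n^2$ clean rows would give an algebraic distinguisher, since these rows have rank at most $r$, whereas any $n^2$ rows of a Gaussian matrix have rank $n$ almost surely.
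\end{proof}

For Gaussian data the restriction to algebraic algorithms cannot be dropped. With $\mathrm{poly}(n/\alpha)$ rows, the spectrum of the sample covariance detects the low-rank part. Corollary~\ref{cor2} shows that any efficient method for such heavy noise must use the order of the real numbers. Rank conditions on the noise and a large sparsity number are not enough for algebraic methods.

\end{document}
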